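\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HL}{d_{\mathrm H}}
\newcommand{\E}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\FF}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\key}{\mathsf k}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\allowdisplaybreaks

\title{\bf Sharp Rates for Latent MDPs with Prospective Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

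\begin{abstract}
A decision maker often knows only a little about the environment it is about to face. In a Latent Markov Decision Process (LMDP) with prospective side information, one of $M$ MDPs is drawn in secret for each episode, and the agent first sees an $\alpha$-revealing hint about the draw. Kwon, Efroni, Mannor and Caramanis showed that $\tilde O(M^8H^4SA\log|\Theta|/(\alpha^6\epsilon^2))$ episodes suffice to find an $\epsilon$-optimal policy over a model class $\Theta$. We replace $M^8/\alpha^6$ by $M^2/\alpha^2$ without further assumptions, and by $M^{3/2}/\alpha^2$ when there are at least $M^4$ actions. We then prove a lower bound with the same exponent $3/2$. For constant horizon, many actions, weak hints and polynomially many episodes, this determines the minimax regret up to a constant factor: it is $\sqrt M\,(SA\log|\Theta|/\alpha^2)^{1/3}K^{2/3}$.
\end{abstract}

\section{Introduction}

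A recommender that meets a new user, or a physician who meets a new patient, interacts with a system whose type is hidden but does not change during the visit. Latent MDPs (LMDPs) model this situation. Without further structure, learning them takes a number of episodes exponential in the number $M$ of types \cite{kwon21}.

Kwon, Efroni, Mannor and Caramanis \cite{kwon24} showed that a weak hint, delivered before the episode starts, removes this obstacle. In their setting, called LMDP-$\Psi$, the sample complexity is polynomial, and the best regret with polynomial coefficients grows as $K^{2/3}$. Their upper and lower bounds agree on the powers of $K$ and $A$ but are otherwise far apart. The strength $\alpha$ of the hint enters as $\alpha^{-6}$ in one and $\alpha^{-2}$ in the other. Their lower bound also does not grow with the number of contexts, the number of states or the size of the model class.

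What is the true price of a weak hint? We answer this question by improving both bounds until they meet in a wide range of parameters.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Kwon et al.\ \cite{kwon24} & This work & This work, $A\ge M^4$ & This work, $D\le\sqrt M$\\ \hline
UB & $M^8SA\beta/\alpha^6$ & $M^2SA\beta/\alpha^2$ & $M^{3/2}SA\beta/\alpha^2$ & $MDSA\beta/\alpha^2$\\ \hline
LB & $A/(M^3\alpha^2)$ & $M^{3/2}SA\beta/\alpha^2$ & $M^{3/2}SA\beta/\alpha^2$ & $MDSA\beta/\alpha^2$\\ \hline
\end{tabular}
\caption{An entry $X$ stands for regret $X^{1/3}K^{2/3}$. Here $\beta=\log|\Theta|$, $D$ is the local rank, and powers of $H$ are omitted. Our lower bounds are shown for $\alpha\le M^{-1/2}$, in the range of Theorem~\ref{thm:lower}.}
\end{table}

\paragraph{Our Contributions}
Let $D\le M$ be the largest dimension spanned by the contexts' outcome distributions at one state-action pair. We give an algorithm that finds an $\epsilon$-optimal policy after
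\[
O\Big(MS\min\{DA,\ \sqrt M(A+M^4)\}\cdot\frac{H^4\log(|\Theta|/\delta)}{\alpha^2\epsilon^2}\Big)
\]
episodes (Theorem~\ref{thm:upper}). This improves \cite[Theorem 4.4]{kwon24} by a factor of order at least $M^6/\alpha^4$ under the same assumptions. We also prove a lower bound (Theorem~\ref{thm:lower}). In its range, it matches the upper bound simultaneously in $M,D,S,A,\alpha,\log|\Theta|$ and $\epsilon$ (or $K$) if $D\le\min\{\sqrt M,1/\alpha\}$, and for every $D$ if $A\ge M^4$ and $\alpha\le M^{-1/2}$. We do not settle the dependence on the horizon: a factor $H^2$ separates the two sample complexity bounds.

\section{Preliminaries}

We use the model of \cite{kwon24}. The sets of states $\mathcal S$, actions $\mathcal A$, observations $\mathcal O$ and side information symbols $\mathcal I$ are finite, with $S=|\mathcal S|$ and $A=|\mathcal A|$.

\begin{definition}[LMDP-$\Psi$]
A model $\theta$ has at most $M$ contexts. Context $m$ has a weight $p_m>0$, a distribution $\II(\cdot,m)$ on $\mathcal I$, and a kernel $T_m(y|x)=\mathbb O_m(o|x)\mathbb T_m(s'|x)$, where $x=(s,a)$ and $y=(o,s')$. In each episode a hidden $m\sim p$ is drawn. The agent sees $\iota\sim\II(\cdot,m)$ and then acts for $H$ steps in the MDP $T_m$ from a fixed state. Each observation carries a known reward in $[-1,1]$.
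\end{definition}

A context-dependent initial distribution is covered by adding one state and one step. The learner knows a finite class $\Theta$ that contains the true model $\theta^*$.

\begin{assumption}[Prospective Side Information]\label{ass}
There is $\alpha\in(0,1]$ such that every model in $\Theta$ satisfies $\|\II(v-v')\|_1\ge\alpha\|v-v'\|_1$ for all probability vectors $v,v'$.
\end{assumption}

We say that $\Theta$ has \emph{local rank} at most $D$ if $\dim\operatorname{span}_m T_m(\cdot|x)\le D$ for every model and every $x$. This always holds with $D=M$. It holds with $D=2$ if, for example, the contexts share their transitions and the observations are binary.

\paragraph{Policies.}
The class $\Pi$ contains all history-dependent policies that may use $\iota$. A policy that ignores $\iota$ is \emph{blind}. Fixing the side information input of $\pi\in\Pi$ to a symbol $\iota$ gives a blind policy $\pi_\iota$. We write $P^\pi_\theta$ for the law of $\iota$ and the trajectory, and $V^\pi_\theta$ for the expected total reward. Optimality always refers to $\Pi$, and the regret is $\sum_{k\le K}(\max_{\pi\in\Pi}V^\pi_{\theta^*}-V^{\pi^k}_{\theta^*})$. The pseudometric
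\[
\Delta(\theta,\theta')=\max_{\pi\in\Pi}\TV(P^\pi_\theta,P^\pi_{\theta'})
\]
controls planning: an optimal policy for $\theta$ is $4H\Delta(\theta,\theta^*)$-optimal for $\theta^*$.

\paragraph{Notation}
Let $\cH_t$ be the set of histories $h=(s_1,a_1,y_1,\dots,a_{t-1},y_{t-1})$, and let $s(h)$ be the last state of $h$. Trajectories are elements $\tau$ of $\cH_{H+1}$. We write $T_m(h)$ for the product of the kernel entries along $h$, and $P_\theta(\iota,\tau)=\sum_mp_m\II(\iota,m)T_m(\tau)$. For a blind policy $\varpi$, the products of its action probabilities are $\varpi(h)$ and $\varpi(h,a)$, and $\|f\|_\varpi=\sum_\tau\varpi(\tau)|f(\tau)|$. The policy $\varpi^{[t]}$ follows $\varpi$ but takes a uniform action at step $t$. We use $\HL^2(P,Q)=1-\sum\sqrt{PQ}$, so that $\TV\le\sqrt2\HL$, and we set $0/0=0$. The symbol $\lesssim$ hides absolute constants. In the lower bound these may depend on the exponent $\omega$ of Theorem~\ref{thm:lower}.

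\section{Related Work}

To our knowledge, the bounds of \cite{kwon24} are the best available for LMDP-$\Psi$. We keep two ideas from that paper. One is that exploration can be done with blind policies. The other is that hardness comes from two kinds of hints, where those under which the agent can learn are those under which exploring is expensive. LMDPs without hints are learnable with a number of episodes exponential in $M$ \cite{kwon24b}, or under separation conditions with a long horizon \cite{cdgr24}. Neither result gives polynomial rates here.

Weakly revealing POMDPs are learnable by optimistic likelihood methods \cite{liu22,liu23}, and Chen, Bai and Mei \cite{cbm22} obtained a quadratic dependence on the revealing parameter. As \cite{kwon24} explains, in our setting these results compete only with blind policies.

\paragraph{Origins of the techniques.}
Our algorithm is a variant of optimistic posterior sampling \cite{zhang22,az22}, aimed at all-policy model estimation in the sense of \cite{cmb22}. Its potential argument and the decoupling inequality \cite{rvr16,zhang22} are standard, as is the telescoping of one-step errors \cite{liu22,cbm22}. The new part of the upper bound is Proposition~\ref{prop}. In the lower bound, hiding a revealing signal behind random signs and bounding the second moment of a mixture follows Chen et al.\ \cite{cwxmb23}. Our masking construction was suggested by the inequalities of Kwapie\'n and Sch\"utt \cite{ks85} on mixed norms in $L_1$.

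\section{Learning in LMDP-$\Psi$}

\subsection{Warm Up: Inverting the Side Information}

The analysis in \cite{kwon24} uses a left inverse of $\II$ with $\ell_1$ operator norm at most $M/\alpha$. A weighted Euclidean norm avoids the factor $M$. For a model $\theta$, let $\rho=\II p$ be the law of $\iota$, and let $\|z\|_\rho^2=\sum_\iota z_\iota^2/\rho(\iota)$. Sums over $\iota$ that are attached to $\theta$ run over the support of $\rho$.

\begin{lemma}\label{lem:weights}
Every $\theta\in\Theta$ satisfies $\|v\|_1\le 3\|\II v\|_1/\alpha$ for all $v$. Moreover, there are a left inverse $G$ of $\II$ and a probability vector $\sigma=\sigma^\theta$ with $\sigma_m\ge\max\{p_m,1/M\}/3$, such that $\II G$ is an orthogonal projection for $\|\cdot\|_\rho$ and
\[
\sum_m\frac{(Gz)_m^2}{\sigma_m}\le\frac{54}{\alpha^2}\|z\|_\rho^2\quad\text{for all }z,
\qquad
\sum_\iota G(m,\iota)^2\rho(\iota)\le\frac{54\sigma_m}{\alpha^2}\quad\text{for all }m.
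\]
\end{lemma}

The weights $\sigma$ will also tell the algorithm how much to explore on behalf of each context.

\subsection{Hardness of Learning from Weak Hints}

\begin{theorem}\label{thm:lower}
For every integer $\omega\ge1$ there is $c=c(\omega)>0$ with the following property. Let $M,S,H\ge1/c$, $A\ge M\ge D\ge2$, $\alpha\le c$ and $N\ge A^{1/c}$, and put
\[
K_0=MSA\,\min\{D,\sqrt M,1/\alpha\}\,\frac{\log N}{\alpha^2}.
\]
In each case below there is a class $\Theta$ of at most $N$ models, with local rank at most $D$ and satisfying Assumption~\ref{ass}, for which the claim holds.
\begin{enumerate}
\item[(a)] If $K_0\le K\le A^\omega$, every algorithm has expected regret at least $cHK_0^{1/3}K^{2/3}$ on some $\theta\in\Theta$.
\item[(b)] If $\epsilon\le cH$ and $H^2K_0/\epsilon^2\le A^\omega$, every algorithm that uses at most $cH^2K_0/\epsilon^2$ episodes fails, on some $\theta\in\Theta$, to return an $\epsilon$-optimal policy with probability at least $1/2$.
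\end{enumerate}
\end{theorem}

Some upper limit on $K$ is necessary, since $\sqrt K$ regret with a coefficient exponential in $H$ is always possible. The bound of \cite{kwon24} is smaller but holds for $K$ up to $A^{\Omega(M)}$. Theorem~\ref{thm:lower} covers every polynomial range of $K$. Its instances have a very large alphabet $\mathcal I$, which the setting permits.

\subsection{Exploration with Simulated Side Information}

Algorithm~\ref{alg} samples two models and finds the policy in $\Pi$ that best separates them. It runs this policy on a \emph{simulated} hint. The executed policy is therefore blind, and the real hint is used only for inference. Like the algorithm of \cite{kwon24}, it is not computationally efficient.

\begin{algorithm}[h]
\caption{Posterior Sampling with Simulated Side Information}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$ and $\lambda$. Let $\nu_1$ be uniform on $\Theta$.
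\FOR{$k=1,\dots,K$}
\STATE Draw $\theta,\theta'\sim\nu_k$ independently. Let $\pi$ attain $\Delta(\theta,\theta')$, chosen symmetrically in the pair.
\STATE Draw $m\sim\sigma^\theta$, $\tilde\iota\sim\II_\theta(\cdot,m)$ and a uniform $t\in[H]$. Set $\varpi=\pi_{\tilde\iota}$.
\STATE Execute $\varpi$ or $\varpi^{[t]}$, with probability $1/2$ each, and observe $(\iota^k,\tau^k)$.
\STATE For all $\vartheta\in\Theta$, set $\Delta_k(\vartheta)=\E_{\vartheta'\sim\nu_k}\Delta(\vartheta,\vartheta')$ and $\nu_{k+1}(\vartheta)\propto\nu_k(\vartheta)e^{\lambda\Delta_k(\vartheta)}\sqrt{P_\vartheta(\iota^k,\tau^k)}$.
\ENDFOR
\STATE \textbf{return} $\hat\theta\in\arg\min_\vartheta\sum_k\Delta_k(\vartheta)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Theta$ satisfy Assumption~\ref{ass} and have local rank at most $D$. For $\delta\le1/2$ and a large absolute constant $c_0$, put
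\[
\Gamma=MS\min\{DA,\ \sqrt M(A+M^4)\},\qquad C=c_0H^2\Gamma/\alpha^2,\qquad\beta=\log(|\Theta|/\delta).
\]
If $K\ge\beta$ and $\lambda=\sqrt{\beta/(4CK)}$, then with probability at least $1-\delta$ Algorithm~\ref{alg} returns $\hat\theta$ with $\Delta(\hat\theta,\theta^*)\le8\sqrt{C\beta/K}$. Consequently, with the same probability:
\begin{enumerate}
\item[(a)] for $\epsilon\le H$, the optimal policy of $\hat\theta$ is $\epsilon$-optimal after $O(H^4\Gamma\beta/(\alpha^2\epsilon^2))$ episodes;
\item[(b)] exploring and then committing to that policy gives regret $O\big((H^5\Gamma\beta/\alpha^2)^{1/3}K^{2/3}\big)$.
\end{enumerate}
\end{theorem}

The fifth power of $H$ in (b) arises because an exploration episode can cost $2H$. The regret bound displayed in \cite{kwon24} does not include this cost, and also has $H^5$ once it is included.

\section{Analysis}

This section sets out the main steps. The remaining proofs are in the appendices.

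\subsection{Upper Bound}\label{sec:upper}

Let $(\theta,\pi)$ have any finitely supported law on $\Theta\times\Pi$, and generate $(m,\tilde\iota,t,\varpi)$ as in line 4 of Algorithm~\ref{alg}. Let $(\varpi',t')$ come from an independent copy of this whole experiment, and define
\[
\cE^2=\tfrac12\E\Big[\HL^2\big(P^{\varpi'}_\theta,P^{\varpi'}_{\theta^*}\big)+\HL^2\big(P^{(\varpi')^{[t']}}_\theta,P^{(\varpi')^{[t']}}_{\theta^*}\big)\Big].
\]

\begin{proposition}\label{prop}
$\E\,\TV(P^\pi_\theta,P^\pi_{\theta^*})\le\sqrt C\,\cE$.
\end{proposition}

\paragraph{Residuals.}
Index the true contexts by $\kappa$, and let $\cV$ be the span of the functions $h\mapsto T^*_\kappa(h)$. Let $Q_\iota=\sum_\kappa P_{\theta^*}(\kappa|\iota)T^*_\kappa$, with an arbitrary posterior if $\iota$ is impossible under $\theta^*$. For the model $\theta$, define functions of the history by
\[
\xi_\iota=\sum_m\II(\iota,m)p_mT_m-\rho(\iota)Q_\iota,\qquad R=G\xi,\qquad U=\xi-\II R.
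\]
Since $G\II$ is the identity, $U_\iota\in\cV$ and $R_m=p_mT_m-\sum_\kappa W_{m\kappa}T^*_\kappa$ for some matrix $W$. All of $\xi,R,U$ vanish on $\cH_1$. With $x=(s(h),a)$, the one-step error of context $m$ is
\begin{equation}\label{eq:F}
F_m(h,a,y):=R_m(h,a,y)-R_m(h)T_m(y|x)=\sum_\kappa W_{m\kappa}T^*_\kappa(h)\big(T_m(y|x)-T^*_\kappa(y|x)\big).
\end{equation}
The next lemma shows that a test \emph{shared by all contexts} controls all $M$ residuals at the price of one.

\begin{lemma}\label{lem:test}
Fix $\theta$, $t$ and a blind policy $\varpi$. Let $\psi_1,\psi_2,\dots$ be functions on $\cH_{t+1}$ such that $\sum_i\psi_i^2$ has mean at most $1$ whenever $\varpi$ is run in an MDP. Put $\phi_i(f)=\sum_{h\in\cH_{t+1}}\varpi(h)\psi_i(h)f(h)$. Then
\[
\alpha^2\sum_{i,m}\frac{\phi_i(R_m)^2}{\sigma_m}+\sum_{i,\iota}\frac{\phi_i(U_\iota)^2}{\rho(\iota)}\lesssim\HL^2(P^\varpi_\theta,P^\varpi_{\theta^*}).
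\]
\end{lemma}

The test that attains $\|F_m(h,a,\cdot)\|_1$ depends on $m$. We replace it by a random shared test, and the local rank bounds the loss. For $f\in\mathbb R^{\mathcal A\times\mathcal O\times\mathcal S}$, let $\|f\|_{\rm u}^2=A^{-1}\sum_a\|f(a,\cdot)\|_1^2$.

\begin{lemma}\label{lem:block}
For every fixed $\mathcal X\subseteq\mathcal S\times\mathcal A$,
\begin{align*}
X(\mathcal X)&:=\E\Big[\frac1{\sigma_m}\sum_{h\in\cH_t}\ \sum_{a:(s(h),a)\in\mathcal X}\varpi(h,a)\|F_m(h,a,\cdot)\|_1\Big]\lesssim\sqrt{MD|\mathcal X|}\,\frac\cE\alpha,\\
X_{\rm u}&:=\E\Big[\frac1{\sigma_m}\sum_{h\in\cH_t}\varpi(h)\|F_m(h,\cdot,\cdot)\|_{\rm u}\Big]\lesssim\sqrt{M^2S}\,\frac\cE\alpha.
\end{align*}
\end{lemma}

When $D$ is large, shared tests are wasteful. We then reduce to a single action for each context and state, and apply the revealing condition separately at each history.

\begin{lemma}\label{lem:large}
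$X(\mathcal S\times\mathcal A)\lesssim\sqrt{M^{3/2}S(A+M^4)}\;\cE/\alpha$.
\end{lemma}

\subsection{Lower Bound}\label{sec:lower}

A reward is hidden behind a gate and a combination lock. Under a \emph{hard} hint, the reward can be collected, but nothing is learned without the entire combination. Under a \emph{soft} hint, single digits can be tested, but the agent is better off quitting. Two devices make these tests slow. \emph{Decoy} contexts conceal which of about $M$ gates is the right one. \emph{Mask} contexts place noise exactly where the signal of a correct digit appears.

Set $d=2\omega+2$. Let $q$ be the largest power of two such that $q\le D$, $2^{d+2}q^2\le M$ and $\gamma:=24\cdot2^dq\alpha\le1$. For small $c$ we have $q\ge2$ and $q\asymp\min\{D,\sqrt M,1/\alpha\}$. Let $n$ be the largest power of two with $n\le M/8$, and put
\[
S'=\lfloor S/(4d)\rfloor,\qquad B=\lfloor A/q\rfloor\ge\sqrt A\ge q,\qquad N_0=\lfloor\sqrt N\rfloor .
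\]
The parameter $\eta>0$ is at most a small constant $\eta_0(\omega)\le1/16$. Let $\mathsf H$ be a Hadamard matrix of order $n$ whose column $0$ is constant. Let $\chi_i:\FF_q\to\{\pm1\}$, for $i\in\FF_q\setminus\{0\}$, be the nontrivial additive characters. For $j\in\FF_q$ and $\kappa\in\FF_q^2$, put $\ell_j(\kappa)=\kappa_1+j\kappa_2$. When $\kappa$ is uniform, these $q$ values are uniform and pairwise independent.

\paragraph{State and Action Spaces.}
There are three absorbing states $s_+,s_-,s_0$, with rewards $1,-1,0$ per step. All other rewards are zero. At each state the actions carry the labels below through a fixed surjection. An episode has four stages.
\begin{enumerate}
\item \emph{Gate.} The agent quits or tries a gate $e\in[n-1]$. Quitting leads to $s_+$ in mask contexts and to $s_0$ in all others. Failing to pass a gate leads to $s_0$.
\item \emph{Tree.} After passing, the agent selects one of $S'$ locks through a deterministic tree of depth $d$. This is possible because $S'\le K_0\le A^d$.
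\item \emph{Lock.} A lock is a deterministic chain of $d$ states. At its $t$-th state the agent picks a label $(b_t,j_t)\in[B]\times\FF_q$ and observes $o_t\in\FF_q$.
\item \emph{Bet.} The agent bets on a sign. It moves to $s_+$ if this is the sign of the context, and to $s_-$ otherwise.
\end{enumerate}
Observations outside the locks are deterministic. We use at most $2dS'+5\le S$ states. Each state-action pair has at most $q$ outcomes, so the local rank is at most $D$.

\paragraph{Hard Instances and Latent Environments.}
An instance is a pair $\theta=(\key,z)$ with $z\in[N_0]$. The \emph{key} $\key$ consists of a gate $e^*$, a true lock and digits $b^*\in[B]^d$. There are between $A^{\omega+1}$ and $A^{2d+1}$ keys, so $|\Theta|\le N$. The contexts are listed below, and there are at most $M$ of them. Lock observations are uniform unless stated otherwise.
\begin{itemize}
\item \emph{Signals} $m=(j,i,l)$, with $j\in\FF_q$, $i\in\FF_q\setminus\{0\}$ and $l\in\{\pm1\}^d$. There are $M_1=2^dq(q-1)$ of them, and the sign is $\sg(l)=\prod_tl_t$. A signal passes gate $e^*$ with probability $\eta$ and passes no other gate. At state $t$ of the true lock, under the label $(b^*_t,j)$, it emits $o$ with probability $(1+l_t\chi_i(o))/q$.
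\item \emph{Decoys} $(g,\pm)$, with $g\in[n]$ and sign $\pm$. A decoy passes gate $e$ exactly when $\mathsf H(g,e)=1$.
\item A \emph{null} context, which passes no gate.
\item \emph{Masks} $\kappa\in\FF_q^2$. A mask passes every gate. In every lock, under a label $(b,j)$, it emits $o$ with probability $(1+q\ind{o=\ell_j(\kappa)})/(2q)$. The outcome of its bet is a fair coin.
\end{itemize}

\paragraph{Prospective Side Information.}
The hard symbols are the pairs $(j,i)$. The soft symbols are the pairs $(\kappa,u)$, where $\kappa\in\FF_q^2$ and $u=(u_{z,j,l})$ is any array of signs indexed by $[N_0]\times\FF_q\times\{\pm1\}^d$. Let $\mu_{\rm h}$ and $\mu_{\rm s}$ be the uniform distributions on these two sets, and let $\mu=\mu_{\rm h}+\mu_{\rm s}$. Each context that is not a signal also has its own private symbol, whose point mass we write as $\delta_{\rm own}$. We specify the measures $w_m=13p_m\II(\cdot,m)$:
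\begin{align*}
w_{(j,i,l)}&=M_1^{-1}\big[\delta_{(j,i)}+\big(1+\gamma u_{z,j,l}\,\chi_i(\ell_j(\kappa))\big)\mu_{\rm s}\big],&
w_{\rm null}&=\delta_{\rm own}+2\mu-J_+-J_-,\\
w_{(g,\pm)}&=n^{-1}\big[\delta_{\rm own}+\mu-2\eta\mathsf H(g,e^*)J_\pm\big],&
w_{\kappa'}&=q^{-2}\delta_{\rm own}+\ind{\kappa=\kappa'}\mu_{\rm s}.
\end{align*}
Here $J_\pm$ is the sum of $w_m$ over the signals of sign $\pm$. It has mass $1$ and satisfies $J_\pm\le\mu$, so all the measures are nonnegative. The signals, decoys, null context and masks have total masses $2,6,3$ and $2$, which sum to $13$.

\paragraph{Reference Model.}
Let $P_0$ be obtained by deleting the signals and all terms containing $J_\pm$. The total mass is still $13$, and $P_0$ does not depend on $\theta$. Let $T_\pm$ be the MDP that behaves like a signal of sign $\pm$ but always emits uniformly. Orthogonality of the columns of $\mathsf H$ gives $T_\pm(\tau)=T_{\rm null}(\tau)+\frac{2\eta}n\sum_g\mathsf H(g,e^*)T_{(g,\pm)}(\tau)$. Therefore
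\begin{equation}\label{eq:ref}
P_\theta(\iota,\tau)=P_0(\iota,\tau)+\frac1{13}\sum_{m=(j,i,l)}w_m(\iota)\big(T_m(\tau)-T_{\sg(l)}(\tau)\big).
\end{equation}

\paragraph{Proof Overview.}
A trajectory \emph{matches} $\key$ if it passes gate $e^*$, enters the true lock and has $b_t=b^*_t$ for all $t$. Let $\mathrm{mt}_\key(\pi)$ be the probability of a match under $P_0^\pi$. Let $\mathrm{ex}(\pi)$ be the probability that $\pi$ does not quit when $\iota\sim\mu_{\rm s}$.

\begin{lemma}\label{lem:reveal}
Every instance satisfies Assumption~\ref{ass}.
\end{lemma}

\begin{lemma}\label{lem:value}
In the instance $(\key,z)$, the suboptimality of $\pi$ is at least $H\,\mathrm{ex}(\pi)/26$. It is also at least $\eta H/52$ if $\mathrm{mt}_\key(\pi)\le2^{-d-6}$.
\end{lemma}

\begin{lemma}\label{lem:info}
For each key there is a vector $\phi_\key(\iota,\tau)$, indexed by $(j,l)$ and zero unless $\iota$ is soft, such that for all $z$ and $\pi$:
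\begin{enumerate}
\item[(i)] $P_{(\key,z)}(\iota,\tau)=P_0(\iota,\tau)(1+\langle u_z,\phi_\key\rangle)$ whenever $\tau$ does not match $\key$;
\item[(ii)] $\E^\pi_0\langle u_z,\phi_\key\rangle=0$, and $2^dq\|\phi_\key\|_1^2\le1$ everywhere;
\item[(iii)] the average over keys of $v_\key(\pi):=\E^\pi_0\|\phi_\key\|_1^2$ is $\lesssim\eta^2\alpha^2\,\mathrm{ex}(\pi)/(qMSA)$.
\end{enumerate}
\end{lemma}

Since $z$ is unknown, the agent detects nothing until the sum of $v_\key(\pi^k)$ is of order $\log N_0$. By (iii), this takes about $K_0/\eta^2$ costly episodes.

\section{Conclusion}

The cost of a weak hint in LMDP-$\Psi$ is $\alpha^{-2}$. With many actions and weak hints, the cost of the latent contexts is $M\min\{D,\sqrt M\}$. We leave open the factor $H^2$ between our sample complexity bounds. The exact power of $M$ also remains open outside the two matching regimes. For instance, when $D=M\le A<M^4$ and $\alpha\le M^{-1/2}$, our bounds are up to $\sqrt M$ apart.

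\appendix
\section{Auxiliary Lemmas}

The first lemma is the semidefinite dual form of the little Grothendieck inequality \cite{nes98}, with its constant rounded up to $2$. The second is the Kiefer--Wolfowitz theorem \cite{kw60}, applied to the dual unit ball restricted to a subspace.

\begin{lemma}\label{lem:groth}
If $\Sigma\succeq0$ and $s^\top\Sigma s\le b$ for all sign vectors $s$, then $\Sigma\preceq2b\diag(\sigma^0)$ for some probability vector $\sigma^0$.
\end{lemma}

\begin{lemma}\label{lem:john}
Let $\|\cdot\|$ be a seminorm on a finite-dimensional space, and let $\mathcal U$ be a subspace of dimension at most $n$. There is a finitely supported random linear functional $\ell$ such that $|\ell(f)|\le\|f\|$ for all $f$, and $\|f\|^2\le n\,\E\ell(f)^2$ for all $f\in\mathcal U$.
\end{lemma}

\begin{lemma}[Decoupling]\label{lem:dec}
Let $(u,v)$ be a square-integrable random pair in $\mathbb R^n\times\mathbb R^n$, and let $v'$ be an independent copy of $v$. Then $(\E\langle u,v\rangle)^2\le n\,\E\langle u,v'\rangle^2$.
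\end{lemma}
\begin{proof}
Let $\Sigma=\E vv^\top$. Almost surely $\langle u,v\rangle^2\le(u^\top\Sigma u)(v^\top\Sigma^+v)$. Apply Cauchy--Schwarz and $\E v^\top\Sigma^+v\le n$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $(Y_j)_{j\in\FF_q}$ be pairwise independent and uniform on $\FF_q$. For all $f_j\in\mathbb R^{\FF_q}$,
\[
\E\Big(\sum_jf_j(Y_j)^2\Big)^{1/2}\ge\frac1{\sqrt2\,q}\sum_j\|f_j\|_2 .
\]
\end{lemma}
\begin{proof}
Put $g_j=f_j/\|f_j\|_2$ and $Z=\sum_jg_j(Y_j)^2$. By Cauchy--Schwarz, the left side is at least $\sum_j\|f_j\|_2\,\E[g_j(Y_j)^2Z^{-1/2}]$. Pairwise independence gives $\E[Z|Y_j]\le2$, so $\E[Z^{-1/2}|Y_j]\ge2^{-1/2}$ by Jensen's inequality. Finally, $\E g_j(Y_j)^2=1/q$ when $f_j\ne0$.
\end{proof}

\section{Proof of Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:weights}}
Let $b=\sum_mv_m$, so that $|b|\le\|\II v\|_1$. By scaling, Assumption~\ref{ass} applies to the zero-sum vector $v-be_1$. Hence $\|v\|_1\le|b|+(\|\II v\|_1+|b|)/\alpha\le3\|\II v\|_1/\alpha$.

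Put $\Lambda=\II^\top\diag(\rho)^{-1}\II$. Then $v^\top\Lambda v=\|\II v\|_\rho^2\ge\|\II v\|_1^2\ge\alpha^2\|v\|_1^2/9$. So every sign vector $s$ satisfies $s^\top\Lambda^{-1}s=\max_v\langle s,v\rangle^2/v^\top\Lambda v\le9/\alpha^2$. Take $\sigma^0$ from Lemma~\ref{lem:groth}, and let $\sigma$ be the average of $\sigma^0$, $p$ and the uniform vector. Then $\Lambda^{-1}\preceq54\alpha^{-2}\diag(\sigma)$.

Let $G=\Lambda^{-1}\II^\top\diag(\rho)^{-1}$, so that $\II G$ is the orthogonal projection onto the range of $\II$. The first displayed bound follows from $(Gz)^\top\Lambda Gz=\|\II Gz\|_\rho^2\le\|z\|_\rho^2$. The second follows from $G\diag(\rho)G^\top=\Lambda^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}
Let $P$ be the law of $(\iota,h)$, $h\in\cH_{t+1}$, under $\theta$ and $\varpi$. Let $\tilde P(\iota,h)=\rho(\iota)\varpi(h)Q_\iota(h)$. Then $\varpi(h)\xi_\iota(h)=(P-\tilde P)(\iota,h)$. The law $\tilde P$ differs from the true law only in the marginal of $\iota$. The triangle inequality and data processing therefore give
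\begin{equation}\label{eq:hybrid}
\HL(P,\tilde P)\le2\HL(P^\varpi_\theta,P^\varpi_{\theta^*}).
\end{equation}
Given $\iota$, both $P$ and $\tilde P$ are mixtures of MDPs. By Cauchy--Schwarz,
\[
\sum_i\phi_i(\xi_\iota)^2\le\Big(2\sum_{i,h}\psi_i^2\,(P+\tilde P)(\iota,h)\Big)\sum_h\big(\sqrt P-\sqrt{\tilde P}\big)^2(\iota,h),
\]
and the first factor is at most $4\rho(\iota)$. Thus the vectors $z_i=(\phi_i(\xi_\iota))_\iota$ satisfy $\sum_i\|z_i\|_\rho^2\le8\HL^2(P,\tilde P)$. Since $\phi_i(R)=Gz_i$ and $\phi_i(U)=z_i-\II Gz_i$, Lemma~\ref{lem:weights} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:block}}
Fix $x=(s,a)$. By \eqref{eq:F}, all vectors $F_m(h,a,\cdot)$ with $s(h)=s$ lie in the span of the kernels of $\theta$ and $\theta^*$ at $x$. This space has dimension at most $2D$ and does not depend on $m$. Given $\theta$, draw $\ell$ from Lemma~\ref{lem:john} for this space and the norm $\|\cdot\|_1$. Also draw a centered Gaussian functional $g$ with the same second moments as $\ell$. On this space, $\|f\|_1\le2\sqrt D\,\E_g|g(f)|$.

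Let $\varepsilon(h)$ be the sign of $g(F_m(h,a,\cdot))$, and define
\[
u_\kappa=\frac{W_{m\kappa}}{\sigma_m}\,g\big(T_m(\cdot|x)-T^*_\kappa(\cdot|x)\big),\qquad
v_\kappa=\sum_{h\in\cH_t:\,s(h)=s}\varpi(h,a)\varepsilon(h)T^*_\kappa(h).
\]
Then $X(\{x\})\le2\sqrt D\,\E\langle u,v\rangle$. Apply Lemma~\ref{lem:dec} and average over $m\sim\sigma$. The result is quadratic in $g$, and the primed variables are independent of $g$, so we may replace $g$ by $\ell$:
\[
X(\{x\})^2\le4MD\;\E\sum_m\frac1{\sigma_m}\Big(\sum_{h\in\cH_{t'}:\,s(h)=s}\varpi'(h,a)\varepsilon'(h)\,\ell\big(F_m(h,a,\cdot)\big)\Big)^2 .
\]
Write $\ell(f)=\sum_y\ell_yf(y)$ with $|\ell_y|\le1$. Since $\sum_yR_m(h,a,y)=R_m(h)$, the inner sum equals
\[
\phi_x(R_m)-\ell\big(T_m(\cdot|x)\big)\,\phi^0_x(R_m).
\]
Here $\phi_x$ and $\phi^0_x$ are the functionals of Lemma~\ref{lem:test} for the policy $\varpi'$ and the tests
\[
\psi^0_x(h,\bar a,y)=\ind{(s(h),\bar a)=x}\,\varepsilon'(h),\qquad\psi_x(h,\bar a,y)=\psi^0_x(h,\bar a,y)\,\ell_y .
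\]
Neither test depends on $m$, and $|\ell(T_m(\cdot|x))|\le1$. Draw the auxiliary variables for all $x$ on one probability space. Then $\sum_x\psi_x^2\le\sum_x(\psi^0_x)^2\le1$, so Lemma~\ref{lem:test} gives $\sum_xX(\{x\})^2\lesssim MD\cE^2/\alpha^2$. Cauchy--Schwarz over $x\in\mathcal X$ proves the first claim.

For the second claim, repeat the argument with a state $s$ in place of $x$, the weight $\varpi(h)$ in place of $\varpi(h,a)$, and the norm $\|\cdot\|_{\rm u}$. The relevant space is spanned by the functions $T_m(\cdot|s,\cdot)$ and $T^*_\kappa(\cdot|s,\cdot)$, and has dimension at most $2M$. A functional dominated by $\|\cdot\|_{\rm u}$ has the form
\begin{equation}\label{eq:dual}
\ell(f)=A^{-1}\sum_{a,y}\ell_{a,y}f(a,y),\qquad A^{-1}\sum_a\max_y\ell_{a,y}^2\le1.
\end{equation}
Hence the two families of tests $\ind{s(h)=s}\varepsilon'(h)$ and $\ind{s(h)=s}\varepsilon'(h)\ell_{a,y}$, indexed by $s$, each satisfy the hypothesis of Lemma~\ref{lem:test} for the policy $(\varpi')^{[t']}$. Also $|\ell(T_m(\cdot|s,\cdot))|\le\|T_m(\cdot|s,\cdot)\|_{\rm u}=1$. We obtain the same bound with $M$ in place of $D$ and $S$ in place of $|\mathcal X|$. \qed

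\subsection{Proof of Lemma~\ref{lem:large}}
Put $L=M^{3/2}$ and $\cV_s=\operatorname{span}_\kappa T^*_\kappa(\cdot|s,\cdot)$. Call $(s,a)$ \emph{regular} if $\|f(a,\cdot)\|_1\le\sqrt L\|f\|_{\rm u}$ for all $f\in\cV_s$. This notion depends only on $\theta^*$.

\paragraph{Step 1: irregular pairs are few.}
Suppose $s$ has $n\ge1$ irregular actions. For each of them, choose $f_a\in\cV_s$ with $\|f_a\|_{\rm u}=1$, and a functional $\ell_a$ with $|\ell_a(f)|\le\|f(a,\cdot)\|_1$ and $\ell_a(f_a)>\sqrt L$. Lemma~\ref{lem:dec}, applied to a uniform irregular action, gives
\[
L<\frac M{n^2}\sum_{a,a'}\ell_{a'}(f_a)^2\le\frac{MA}n .
\]
So $n<A/\sqrt M$, and in particular every state has a regular action. By Lemma~\ref{lem:block} with $D=M$, the irregular pairs contribute $O(\sqrt{M^{3/2}SA}\,\cE/\alpha)$.

\paragraph{Step 2: one action for each context and state.}
Given $\theta,m,s$, let $f_0$ minimize $\|\cdot\|_{\rm u}$ over $T_m(\cdot|s,\cdot)+\cV_s$. Let $a_{ms}$ maximize $\|f_0(a,\cdot)\|_1$ over regular actions. Choose a functional $\ell_{ms}$ with $|\ell_{ms}(f)|\le\|f(a_{ms},\cdot)\|_1$ and $\ell_{ms}(f_0)=\|f_0(a_{ms},\cdot)\|_1$.

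If $s(h)=s$, then by \eqref{eq:F} the function $f=F_m(h,\cdot,\cdot)$ equals $bf_0+f_1$ with $b\in\mathbb R$ and $f_1\in\cV_s$. Minimality of $f_0$ gives $\|bf_0\|_{\rm u}\le\|f\|_{\rm u}$, and so $\|f_1\|_{\rm u}\le2\|f\|_{\rm u}$. For every regular $a$,
\[
\|f(a,\cdot)\|_1\le|\ell_{ms}(bf_0)|+2\sqrt L\|f\|_{\rm u}\le|\ell_{ms}(f)|+4\sqrt L\|f\|_{\rm u}.
\]
The regular pairs thus contribute at most $Y+4\sqrt LX_{\rm u}$, where
\[
Y=\E\Big[\frac1{\sigma_m}\sum_{h\in\cH_t}\varpi(h)\big|\ell_{m,s(h)}(F_m(h,\cdot,\cdot))\big|\Big].
\]
By Lemma~\ref{lem:block}, $LX_{\rm u}^2\lesssim M^{7/2}S\cE^2/\alpha^2$. Next, $Y=\E\langle u,v\rangle$ with
\[
u_{s\kappa}=\frac{W_{m\kappa}}{\sigma_m}\ell_{ms}\big(T_m(\cdot|s,\cdot)-T^*_\kappa(\cdot|s,\cdot)\big),\qquad v_{s\kappa}=\sum_{h\in\cH_t:\,s(h)=s}\varpi(h)\varepsilon(h)T^*_\kappa(h),
\]
where $\varepsilon(h)$ is the sign of the corresponding term of $Y$. We have $\|F_m(h,a,\cdot)\|_1\le2\|R_m(h,a,\cdot)\|_1$, because $R_m(h)=\sum_yR_m(h,a,y)$. Lemma~\ref{lem:dec} now gives
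\begin{equation}\label{eq:Y}
Y^2\le4MS\;\E\sum_m\frac{\zeta_m^2}{\sigma_m},\qquad\zeta_m=\sum_{h\in\cH_{t'}}\varpi'(h)\|R_m(h,a_{m,s(h)},\cdot)\|_1 .
\end{equation}

\paragraph{Step 3: inversion at each history.}
Fix $\theta,\varpi',t'$, and let $\varepsilon_{\rm H}$ be the Hellinger distance between $\theta$ and $\theta^*$ under $(\varpi')^{[t']}$. For $z=(h,a,y)\in\cH_{t'+1}$, a bar denotes multiplication by $\varpi'(h)/A$. Let $P,\tilde P$ be as in the proof of Lemma~\ref{lem:test} for this policy, and let $w=P+\tilde P$. Define
\[
w(z)=\sum_\iota w(\iota,z),\quad V_m(z)=\sum_\iota G(m,\iota)^2w(\iota,z),\quad\chi(z)^2=\sum_\iota\frac{\bar\xi_\iota(z)^2}{w(\iota,z)},\quad e(z)=\sum_\iota|\bar U_\iota(z)|.
\]
By \eqref{eq:hybrid}, $\sum_z\chi(z)^2\le4\HL^2(P,\tilde P)\le16\varepsilon_{\rm H}^2$. Using $R=G\xi$, $\II R=\xi-U$, Cauchy--Schwarz and Lemma~\ref{lem:weights}, we get two pointwise bounds:
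\begin{equation}\label{eq:two}
|\bar R_m(z)|\le\sqrt{V_m(z)}\,\chi(z),\qquad\sum_m|\bar R_m(z)|\le\frac3\alpha\Big(\sqrt{w(z)}\,\chi(z)+e(z)\Big).
\end{equation}
Let $Z_m=\{(h,a,y):a=a_{m,s(h)}\}$, so that $\zeta_m=A\sum_{z\in Z_m}|\bar R_m(z)|$. The last action is uniform, so $\sum_{z\in Z_m}w(\iota,z)=2\rho(\iota)/A$. Cauchy--Schwarz and Lemma~\ref{lem:weights} then give
\begin{equation}\label{eq:geo}
\sum_{z\in Z_m}\sqrt{V_m(z)w(z)}\lesssim\frac{\sqrt{\sigma_m}}{\alpha A}.
\end{equation}
Call $z$ \emph{good} if $e(z)\le\sqrt{w(z)}\chi(z)$, and \emph{bad} otherwise. Split $\zeta_m=\zeta_m^{\rm g}+\zeta_m^{\rm b}$ accordingly.

For good $z$, multiplying the two bounds in \eqref{eq:two} gives $\sum_m\bar R_m(z)^2/\sqrt{V_m(z)w(z)}\le6\chi(z)^2/\alpha$. By Cauchy--Schwarz, \eqref{eq:geo} and $\sigma_m\ge1/(3M)$,
\[
\sum_m\frac{(\zeta_m^{\rm g})^2}{\sigma_m}\lesssim\frac A\alpha\sum_m\frac1{\sqrt{\sigma_m}}\sum_{z\text{ good}}\frac{\bar R_m(z)^2}{\sqrt{V_m(z)w(z)}}\lesssim\frac{\sqrt MA}{\alpha^2}\varepsilon_{\rm H}^2 .
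\]

For bad $z$, \eqref{eq:two} gives $|\bar R_m(z)|\le6e(z)/\alpha$. Since $U_\iota(h,\cdot,\cdot)\in\cV_{s(h)}$ and $a_{ms}$ is regular,
\[
\zeta_m^{\rm b}\le\frac{6\sqrt L}\alpha\sum_\iota\|U_\iota\|_\circ,\qquad\text{where }\|f\|_\circ=\sum_{h\in\cH_{t'}}\varpi'(h)\|f(h,\cdot,\cdot)\|_{\rm u}.
\]
A functional dominated by $\|\cdot\|_\circ$ has the form $\sum_h\varpi'(h)\ell_h(f(h,\cdot,\cdot))$ with each $\ell_h$ as in \eqref{eq:dual}. Lemma~\ref{lem:test} therefore applies to it under $(\varpi')^{[t']}$. Together with Lemma~\ref{lem:john} on $\cV$, this yields
\[
\Big(\sum_\iota\|U_\iota\|_\circ\Big)^2\le\sum_\iota\frac{\|U_\iota\|_\circ^2}{\rho(\iota)}\lesssim M\varepsilon_{\rm H}^2 .
\]
As $\sum_m1/\sigma_m\le3M^2$, we obtain $\sum_m(\zeta_m^{\rm b})^2/\sigma_m\lesssim M^3L\varepsilon_{\rm H}^2/\alpha^2$.

Substituting both bounds into \eqref{eq:Y} gives $Y^2\lesssim MS(\sqrt MA+M^{9/2})\cE^2/\alpha^2$, as required. \qed

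\subsection{Proof of Proposition~\ref{prop}}
Replacing the true marginal of $\iota$ by $\rho$ costs at most $\sqrt2\cE$ in expected total variation. The remaining $\ell_1$ distance is $\sum_\iota\|\xi_\iota\|_{\pi_\iota}$. Let $\tilde\rho=\II\sigma\ge\rho/3$ be the law of $\tilde\iota$ given $\theta$. From $\xi=\II R+U$,
\[
\E\sum_\iota\|\xi_\iota\|_{\pi_\iota}\le\E\frac{\|R_m\|_\varpi}{\sigma_m}+\E\frac{\|U_{\tilde\iota}\|_\varpi}{\tilde\rho(\tilde\iota)}.
\]
For the last term, let $u$ be a coefficient vector of $U_{\tilde\iota}/\tilde\rho(\tilde\iota)$ in the family $(T^*_\kappa)$. Let $v_\kappa=\phi(T^*_\kappa)$, where $\phi(f)=\sum_\tau\varpi(\tau)\operatorname{sign}(U_{\tilde\iota}(\tau))f(\tau)$. The term equals $\E\langle u,v\rangle$. By Lemmas~\ref{lem:dec} and~\ref{lem:test}, its square is at most $M\,\E\sum_\iota\phi'(U_\iota)^2/\tilde\rho(\iota)\lesssim M\cE^2$.

For the first term, \eqref{eq:F} gives, for each step $t$,
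\[
\sum_{h\in\cH_{t+1}}\varpi(h)|R_m(h)|\le\sum_{h\in\cH_t}\varpi(h)|R_m(h)|+\sum_{h\in\cH_t}\sum_a\varpi(h,a)\|F_m(h,a,\cdot)\|_1 .
\]
Since $R_m$ vanishes on $\cH_1$, the first term is at most $H\,X(\mathcal S\times\mathcal A)$. By Lemmas~\ref{lem:block} and~\ref{lem:large}, this is $O(H\sqrt\Gamma\,\cE/\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Condition on the past of episode $k$, and write $\E_k$ for the conditional expectation. Let $\cE_k$ be the quantity $\cE$ for the pair $(\theta,\pi)$ of line 3. By the triangle inequality, the symmetry of $\pi$ and Proposition~\ref{prop},
\[
\E_{\theta\sim\nu_k}\Delta_k(\theta)\le2\,\E_k\TV(P^\pi_\theta,P^\pi_{\theta^*})\le2\sqrt C\cE_k .
\]
Let $Z_k=\sum_\theta\nu_k(\theta)e^{\lambda\Delta_k(\theta)}\sqrt{P_\theta(\iota^k,\tau^k)/P_{\theta^*}(\iota^k,\tau^k)}$. Given the executed policy, the square root has mean $1-\HL^2$. Since $\lambda\le1$, we have $1\le e^{\lambda\Delta_k}\le1+2\lambda\Delta_k$. Hence
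\[
\E_kZ_k\le1+4\lambda\sqrt C\cE_k-\cE_k^2\le1+4\lambda^2C .
\]
By Markov's inequality, $\sum_k\log Z_k\le4\lambda^2CK+\log(1/\delta)$ with probability at least $1-\delta$. On the other hand,
\[
1\ge\nu_{K+1}(\theta^*)=|\Theta|^{-1}\exp\Big(\lambda\sum_k\Delta_k(\theta^*)\Big)\Big/\prod_kZ_k .
\]
So $\sum_k\Delta_k(\theta^*)\le\beta/\lambda+4\lambda CK=4\sqrt{CK\beta}$. For every $k$ we have $\Delta(\hat\theta,\theta^*)\le\Delta_k(\hat\theta)+\Delta_k(\theta^*)$. Averaging over $k$ and using the choice of $\hat\theta$ gives $\Delta(\hat\theta,\theta^*)\le8\sqrt{C\beta/K}$.

The optimal policy of $\hat\theta$ is then $32H\sqrt{C\beta/K}$-optimal, which proves (a). Claim (b) is trivial if $K<C\beta$. Otherwise, explore for $K_1=\lceil(C\beta)^{1/3}K^{2/3}\rceil$ episodes and then commit. The regret is at most $2HK_1+32HK\sqrt{C\beta/K_1}\lesssim H(C\beta)^{1/3}K^{2/3}$. \qed

\section{Lower Bound Proofs}

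We first record two formulas. Let $\bar T=q^{-d}/2$. For a feasible trajectory that passes the gate, the decoys satisfy $n^{-1}\sum_{g,\pm}T_{(g,\pm)}(\tau)=\bar T$, and $T_\pm(\tau)\le2\eta\bar T$. On such trajectories,
\begin{equation}\label{eq:P0}
13P_0(\iota,\tau)=\begin{cases}\mu_{\rm h}(\iota)\bar T,&\iota\text{ hard},\\ \mu_{\rm s}(\iota)\bar T\,\Omega,&\iota=(\kappa,u)\text{ soft},\end{cases}
\qquad\Omega=1+\prod_{t=1}^d\frac{1+q\ind{o_t=\ell_{j_t}(\kappa)}}2 .
\end{equation}
If $\tau$ passes gate $e^*$ and enters the true lock, let $I_j=\{t:(b_t,j_t)=(b^*_t,j)\}$. Otherwise let $I_j=\emptyset$. For a signal $m=(j,i,l)$,
\begin{equation}\label{eq:exp}
T_m(\tau)-T_{\sg(l)}(\tau)=T_{\sg(l)}(\tau)\sum_{\emptyset\ne I\subseteq I_j}\ \prod_{t\in I}l_t\chi_i(o_t).
\end{equation}
If $\tau$ does not match the key, then every $I$ here is a nonempty proper subset of $[d]$. The factor $T_{\sg(l)}$ depends only on $\prod_tl_t$, so in that case \emph{the sum of \eqref{eq:exp} over $l$ is zero}.

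\subsection{Proof of Lemma~\ref{lem:reveal}}
Write $v=v'+v''$, where $v'$ is supported on the signals and $v''$ on the other contexts. Each of the latter emits its private symbol with probability at least $1/4$. Hence $\|v''\|_1\le4\|\II v\|_1$ and $\|\II v'\|_1\le5\|\II v\|_1$.

Let $f_{jl}=\sum_iv_{(j,i,l)}\chi_i$. By orthogonality, $\|f_{jl}\|_2^2=q\sum_iv_{(j,i,l)}^2\ge(\sum_i|v_{(j,i,l)}|)^2$. Now restrict $\II v'$ to the soft symbols. The symmetry $u\mapsto-u$ lets us drop the term that does not involve $u$. Khintchine's inequality $\E|\sum_ku_ka_k|\ge\|a\|_2/\sqrt2$ \cite{sza76} and Lemma~\ref{lem:pair} then give
\[
\|\II v'\|_1\ge\frac\gamma2\,\E_{\kappa,u}\Big|\sum_{j,l}u_{z,j,l}f_{jl}(\ell_j(\kappa))\Big|\ge\frac\gamma{4q}\max_l\sum_j\|f_{jl}\|_2\ge\frac{\gamma\|v'\|_1}{2^{d+2}q}=6\alpha\|v'\|_1 .
\]
Therefore $\|v\|_1\le(4+5/(6\alpha))\|\II v\|_1\le\|\II v\|_1/\alpha$, since $\alpha\le1/24$. \qed

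\subsection{Proof of Lemma~\ref{lem:value}}
The value of a policy is a sum over $\iota$, and each $\pi_\iota$ can be changed separately. By \eqref{eq:P0}, under $P_0$ and a hard or soft symbol, every bet has mean zero.

Consider a soft symbol $\iota$. Quitting contributes $(H-1)\mu_{\rm s}(\iota)/13$. By \eqref{eq:ref} and $J_++J_-\le2\mu$, trying a gate contributes at most $4\eta H\mu_{\rm s}(\iota)/13$. Changing $\pi$ so that it quits on all soft symbols therefore gains at least $H\,\mathrm{ex}(\pi)/26$.

On hard symbols, $P_0$ contributes zero for every policy. So do the terms $T_\pm$ in \eqref{eq:ref}, which have equal weights there. Let $H'=H-2d-2\ge H/2$ be the number of steps after the bet. On the symbol $(j,i)$, consider the policy that tries $e^*$, enters the true lock, plays the labels $(b^*_t,j)$ and bets on $\prod_t\chi_i(o_t)$. It wins whenever a signal passes the gate, so it collects $\eta H'/13$ on hard symbols.

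For a general $\pi$, the correction term in \eqref{eq:ref} vanishes on hard symbols unless $\tau$ matches. If $\tau$ matches, then by \eqref{eq:P0} and \eqref{eq:exp} its absolute value is at most $2^{d+1}\eta P_0(\iota,\tau)$. So $\pi$ collects at most $2^{d+1}\eta H'\mathrm{mt}_\key(\pi)\le\eta H'/32$ on hard symbols. The difference is at least $\eta H'/26\ge\eta H/52$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}
For soft $\iota=(\kappa,u)$ and a feasible trajectory that passes the gate, define
\[
(\phi_\key)_{jl}=\frac{\gamma\,T_{\sg(l)}(\tau)}{M_1\bar T\,\Omega}\sum_{\emptyset\ne I\subseteq I_j}\Big(\prod_{t\in I}l_t\Big)\Big(q\,\mathbf 1\Big\{\sum_{t\in I}o_t=\ell_j(\kappa)\Big\}-1\Big),
\]
and set $\phi_\key=0$ elsewhere. We have $\sum_{i\ne0}\chi_i(o)=q\ind{o=0}-1$, and $\FF_q$ has characteristic two. So by \eqref{eq:P0} and \eqref{eq:exp}, $P_0\langle u_z,\phi_\key\rangle$ is exactly the part of the correction in \eqref{eq:ref} that is proportional to $\gamma$. The rest of $w_m$ does not depend on $l$, so it contributes nothing when $\tau$ does not match. This proves (i). Each difference $T_m-T_{\sg(l)}$ has total mass zero under each $\pi_\iota$, which proves the first part of (ii).

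For nonempty $I\subseteq[d]$, put $\Xi_I=1+q\ind{\sum_{t\in I}o_t=\ell_{j_{\max I}}(\kappa)}$. Let $\mathbf 1_I$ indicate that $\tau$ agrees with $\key$ on the gate, the lock and the digits in $I$. A set $I$ can be contained in $I_j$ only for $j=j_{\max I}$. Therefore
\[
\|\phi_\key\|_1\lesssim\frac{\eta\alpha}q\sum_{I\ne\emptyset}\mathbf 1_I\,\frac{\Xi_I}\Omega .
\]
We always have $\Xi_I/\Omega\le2q$. Hence $\|\phi_\key\|_1\lesssim\eta\alpha\le\eta/q$, which completes (ii) for small $\eta_0$.

If $|I|=1$, the masks give the stronger bound $\Xi_I/\Omega\le2^d$. The average of $\mathbf 1_I$ over keys is $1/((n-1)S'B^{|I|})$, while $\Xi_I$ and $\Omega$ do not depend on the key. Using $q\le B$ for the sets with $|I|\ge2$, we get
\[
\operatorname{avg}_\key\|\phi_\key\|_1^2\lesssim\frac{\eta^2\alpha^2}{q^2\,nS'B}\sum_{I\ne\emptyset}\frac{\Xi_I}\Omega .
\]
Now integrate against $P^\pi_0$ over soft symbols and passing trajectories. By \eqref{eq:P0} the factor $\Omega$ cancels. What remains is $1/13$ times the law in which $\iota\sim\mu_{\rm s}$, every gate is passed and all lock observations are uniform. Under this law $\Xi_I$ has conditional mean $2$ given everything before $o_{\max I}$. Each $I$ thus contributes $2\,\mathrm{ex}(\pi)/13$. Since $q^2nS'B\asymp qMSA$, (iii) follows. \qed

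\subsection{Proof of Theorem~\ref{thm:lower}}
Put $n_1=c_1K_0/\eta^2$ for a small constant $c_1(\omega)$. The constant $c$ is chosen after $\eta_0$ and $c_1$. Consider an algorithm that selects policies $\pi^1,\dots,\pi^K$, with $K\le2A^\omega$. By conditioning on its internal randomness, we may assume that each $\pi^k$ is a function of the past. Let $k^*$ be the first $k$ with $\sum_{k'\le k}\mathrm{ex}(\pi^{k'})\ge n_1$, or $K$ if there is none. Let $\mathcal G_\key$ be the event that none of the first $k^*$ trajectories matches $\key$, and that
\[
\sum_{k\le k^*}\mathrm{mt}_\key(\pi^k)\le2^{-d-6},\qquad\sum_{k\le k^*}v_\key(\pi^k)\le\tfrac12\log N_0 .
\]
We show that some instance $(\key,z)$ gives $\mathcal G_\key$ probability at least $1/2$.

\paragraph{The reference model.}
Under $P_0$, a uniform key is independent of the run. A trajectory matches at most one key, and there are at least $A^{\omega+1}$ keys. By Markov's inequality, the first two conditions fail with probability $O(1/A)$. By Lemma~\ref{lem:info}(iii), the last sum has mean
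\[
\lesssim\frac{\eta^2\alpha^2(n_1+1)}{qMSA}\lesssim c_1\log N+1 .
\]
For small $c_1$ and $c$, it follows that $\operatorname{avg}_\key P_0(\mathcal G_\key)\ge3/4$.

\paragraph{Change of measure.}
Fix $\key$. Call episode $k$ \emph{active} if $k\le k^*$ and $\sum_{k'\le k}v_\key(\pi^{k'})\le\frac12\log N_0$. This is known before the episode starts. Let $L_{z,k}$ be the product of $1+\langle u_z,\phi_\key\rangle$ over the active episodes up to $k$. By Lemma~\ref{lem:info}(ii), it is a nonnegative martingale under $P_0$. Each active factor has conditional second moment at most $e^{v_\key(\pi^k)}$. So $L_{z,k}^2\exp(-\sum_{\text{active }k'\le k}v_\key(\pi^{k'}))$ is a supermartingale, and $\E_0L_{z,k}^2\le\sqrt{N_0}$.

Let $\bar L_k=N_0^{-1}\sum_zL_{z,k}$. Its increment is zero unless episode $k$ is active and has a soft symbol. In that case, by Lemma~\ref{lem:info}(ii),
\[
(\bar L_k-\bar L_{k-1})^2\le\frac1{2^dq}\Big\|\frac1{N_0}\sum_zL_{z,k-1}u_z\Big\|_2^2 .
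\]
Under $P_0$, given the past and that the symbol is soft, the $u_z$ are independent uniform sign vectors of length $2^dq$. The squared increment therefore has mean at most $N_0^{-2}\sum_z\E_0L_{z,k-1}^2\le N_0^{-1/2}$. Summing over $k$ gives $\E_0(\bar L_K-1)^2\le K/\sqrt{N_0}\le1/16$, where we used $N\ge A^{1/c}$.

On $\mathcal G_\key$, Lemma~\ref{lem:info}(i) shows that $L_{z,K}$ is the likelihood ratio of the first $k^*$ episodes. Hence
\[
\operatorname{avg}_zP_{(\key,z)}(\mathcal G_\key)\ge\E_0[\bar L_K\mathbf 1_{\mathcal G_\key}]\ge P_0(\mathcal G_\key)-1/4 .
\]
Averaging over $\key$ produces an instance with $P_{(\key,z)}(\mathcal G_\key)\ge1/2$.

\paragraph{Part (a).}
Take $\eta=\eta_0(K_0/K)^{1/3}$. On $\mathcal G_\key$, either $\sum_k\mathrm{ex}(\pi^k)\ge n_1$, or $k^*=K$ and every $\pi^k$ has $\mathrm{mt}_\key(\pi^k)\le2^{-d-6}$. By Lemma~\ref{lem:value}, the regret is then at least
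\[
H\min\{n_1/26,\ \eta K/52\}\gtrsim HK_0^{1/3}K^{2/3}.
\]
Regret is nonnegative, so its expectation is at least half of this.

\paragraph{Part (b).}
Take $\eta=53\epsilon/H$ and $K=\lfloor cH^2K_0/\epsilon^2\rfloor+1$. Pad the run to $K-1$ episodes and regard the returned policy as $\pi^K$. For small $c$ we have $\eta\le\eta_0$ and $K<n_1$, so $k^*=K$. On $\mathcal G_\key$, Lemma~\ref{lem:value} shows that the returned policy has suboptimality at least $\eta H/52>\epsilon$. \qed

\end{document}
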